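\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\aggrevate{\textsc{AggreVaTe}\xspace}
\def\XX{\mathcal{X}}
\def\eps{\tilde{\epsilon}_{\Pi,\pi^*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}

\title{A Simpler Proof of the Convergence of Value Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value aggregation learns to imitate an expert by repeatedly fitting a policy to
all the data collected so far. Cheng and Boots showed that when a stability
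constant $\theta$ is less than one, the policies converge and the last of $N$
policies has excess cost $O(N^{2(\theta-1)})$. In this paper, we give a simpler
proof of their theorem. It rests on one inequality: the largest distance from a
policy to its successors is at most $\theta$ times the average of the same
quantity over the preceding policies. The argument needs neither an estimate of
individual steps nor the summation of a series. It works under the original
assumptions, in any norm, and gives slightly better constants.
\end{abstract}

\section{INTRODUCTION}

In imitation learning (IL), an agent solves a sequential decision problem with
the help of an expert. Because the states that the agent visits depend on its
own policy, a common approach is to alternate between running the current
policy and retraining on the accumulated data \citep{ross2011reduction}. Value
aggregation, or \aggrevate \citep{ross2014reinforcement}, is a general form of
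this approach. Its regret analysis shows that some policy in the resulting
sequence is good, but does not say which one.

\citet{cheng2018convergence} gave a guarantee for the \emph{last} policy. Their
main result (Theorem~2 of their paper) bounds its excess cost by
$O(N^{2(\theta-1)})$, where $\theta$ measures how strongly the training problem
reacts to the policy, and shows that the sequence converges if $\theta<1$.
\citet{lee2019dynamic} quote this theorem to bound dynamic regret, and
\citet{cheng2020online} connect the setting to fixed-point and equilibrium
problems. A similar threshold appears in performative prediction, where
retraining on the latest distribution alone is a contraction
\citep{perdomo2020performative}; \citet{khorsandi2025tight} study retraining on
mixtures of past distributions. For the theorem of Cheng and Boots itself, the
original proof is the only one we know.

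That proof looks backward. It follows the mean distance from the newest policy
to the earlier ones. As the reference point moves in every iteration, the proof
has to derive a refined bound on each step, re-center all the distances after
the step, and finally sum the steps to obtain convergence.

Here we look forward, and measure the distance from each policy to all the
\emph{later} ones. Then nothing has to be re-centered, and the decay of this
distance is the Cauchy criterion itself. The decay comes from the convexity of
a ball: all future per-round costs lie in one ball around the current training
objective, so all future training objectives lie in it too. We motivate the
argument in Section~\ref{sec:example} and give the complete proof in
Section~\ref{sec:proof}.

Several ingredients are borrowed. Comparing a new cost with the average of the
old ones is the idea of \citet{cheng2018convergence}, who trace it to
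\citet{rakhlin2013online}, and we arrive at the same scalar recursion as they
do, for a different quantity. Lemma~\ref{lm:perturbation} is a standard fact of
convex analysis \citep[see][]{mcmahan2014survey}, which we prove for
completeness. Bounding the distances between all pairs of iterates recursively
is a known technique for Mann iterations
\citep{baillon1996rate,bravo2018sharp,bravo2026minimax}. There it leads to a
nested family of optimal transport problems, whereas a single sequence suffices
for our purpose.

\section{PROBLEM SETUP}

Consider a decision problem with horizon $T$, expected total cost $J$, and an
expert $\pi^*$. The policy class $\Pi=\{\pi_x:x\in\XX\}$ is parametrized by a
convex subset $\XX$ of a normed space. We write $\norm{\cdot}$ for the norm and
$\norm{\cdot}_*$ for its dual. Let $d_\pi$ be the law of $(s_t,t)$ under $\pi$
at a uniformly random time $t$, let $A_{\pi^*|t}$ be the expert's advantage
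function, and set
\[
F(y,x)\coloneqq\E_{s,t\sim d_{\pi_y}}\E_{a\sim\pi_x}[A_{\pi^*|t}(s,a)].
\]
The performance difference lemma \citep{kakade2002approximately} states that
$J(\pi_x)=J(\pi^*)+TF(x,x)$, so the quantity to bound is $F(x,x)$. The analysis
below applies to any function $F:\XX\times\XX\to\mathbb{R}$ that satisfies the
assumptions of Section~\ref{sec:assumptions}.

For notation, a bar denotes a running average, as in
$\bar x_n=\frac1n\sum_{k=1}^n x_k$. We write $\Lip(h)$ for the least Lipschitz
constant of a function $h$ on $\XX$, and note that $\Lip$ is a seminorm.

\section{VALUE AGGREGATION}\label{sec:example}

Starting from any $x_1\in\XX$, \aggrevate forms the per-round cost
$f_n\coloneqq F(x_n,\cdot)$ and updates
\begin{equation}\label{eq:update}
x_{n+1}=\argmin_{x\in\XX}\bar f_n(x).
\end{equation}
Like \citet{cheng2018convergence}, we take the minima of $f_n$ and $\bar f_n$
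to be attained.

\paragraph{A Motivating Example}
Take the example of \citet{cheng2018convergence} on $\XX=[0,1]$, namely
$F(y,x)=\frac12(x-\theta y)^2$, with $0<\theta<1$ and $x_1=1$. The update is
\begin{equation}\label{eq:example}
x_{n+1}=\theta\,\bar x_n .
\end{equation}
Its solution $x_N=\prod_{n<N}(1-\frac{1-\theta}{n})$ decreases to zero at the
rate $N^{\theta-1}$, so $F(x_N,x_N)$ is of order exactly $N^{2(\theta-1)}$.
Observe that $x_n$ is also the supremum of the distances from the $n$th iterate
to the later ones. Read in this way, \eqref{eq:example} will turn out to hold
as an inequality in every problem.

\section{THEORETICAL ANALYSIS}

\subsection{Structural Assumptions}\label{sec:assumptions}

The following are Assumptions 3, 5, and 6 of \citet{cheng2018convergence}. Here
$\nabla_2$ is the derivative in the second argument.

\begin{assumption}\label{as:convex}
For every $z\in\XX$, the function $h=F(z,\cdot)$ is differentiable,
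$G_2$-Lipschitz, and $\alpha$-strongly convex, i.e.\
$h(x)\ge h(y)+\lr{\nabla h(y)}{x-y}+\frac\alpha2\norm{x-y}^2$ for all
$x,y\in\XX$.
\end{assumption}

\begin{assumption}\label{as:continuous}
$\norm{\nabla_2F(x,z)-\nabla_2F(y,z)}_*\le\beta\norm{x-y}$ for all
$x,y,z\in\XX$.
\end{assumption}

\begin{assumption}\label{as:approx}
$\min_{y\in\XX}F(x,y)\le\eps$ for all $x\in\XX$.
\end{assumption}

The stability constant is $\theta\coloneqq\beta/\alpha$.

\subsection{Guarantee on the Last Policy}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:convex}--\ref{as:approx}, the iterates of
\eqref{eq:update} satisfy the following.
\begin{enumerate}
\item[(a)] If $\theta\le1$, then for all $N\ge2$,
\begin{equation}\label{eq:main}
F(x_N,x_N)\le\eps+\frac{(\theta\,2^{1-\theta}G_2)^2}{2\alpha}N^{2(\theta-1)},
\qquad
\norm{x_N-\bar x_N}\le\frac{2^{1-\theta}G_2}{\alpha}N^{\theta-1}.
\end{equation}
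If $\theta<1$, then $\{x_n\}$ is Cauchy, and hence convergent.\footnote{The
limit lies in $\XX$ when $\XX$ is complete, as the original statement tacitly
assumes. Otherwise it lies in the completion.}
\item[(b)] For every $\theta$ and all $N\ge1$,
\[
F(x_N,x_N)\le\eps+\frac{G_2^2}{2\alpha},
\qquad
\norm{x_N-\bar x_N}\le\Big(1-\frac1N\Big)\frac{G_2}{\alpha}.
\]
\end{enumerate}
\end{theorem}

Theorem~2 of \citet{cheng2018convergence} asserts convergence for $\theta<1$
and the bounds \eqref{eq:main} with $e^{1-\theta}$ in place of
$2^{1-\theta}$.\footnote{Their second bound is printed with an equality sign,
but an inequality is what they prove.} Theorem~\ref{th:main} recovers it at
full strength. For $\theta\le1$ and $N\ge2$, their bounds follow from (a), since
$2<e$. For $\theta>1$ and $N\ge3$, they follow from (b), since
$(N/e)^{\theta-1}\ge1$. This leaves $N=1$, and $N=2$ with $\theta>1$. In these
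cases the printed bounds can be false, and (b) is the best possible statement
(see Appendix~\ref{sec:boundary}).

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We study the \emph{tail radius}
\[
r_n\coloneqq\sup_{m>n}\norm{x_m-x_n}.
\]
Our only tool is the standard perturbation bound for minimizers.

\begin{lemma}\label{lm:perturbation}
Let $u$ and $v$ minimize differentiable functions $g$ and $h$ over $\XX$,
respectively. If $h$ is $\alpha$-strongly convex and $\Lip(h-g)\le L$, then
$\norm{u-v}\le\frac L\alpha$ and $h(u)-h(v)\le\frac{L^2}{2\alpha}$.
\end{lemma}

\begin{proof}
Let $d=\norm{u-v}$. The optimality of $v$ gives $\lr{\nabla h(v)}{u-v}\ge0$, and
that of $u$ gives $\lr{\nabla h(u)}{u-v}\le\lr{\nabla(h-g)(u)}{u-v}\le Ld$.
Strong convexity at $v$ and at $u$ now yields
\[
\frac\alpha2d^2\;\le\;h(u)-h(v)\;\le\;Ld-\frac\alpha2d^2\;\le\;\frac{L^2}{2\alpha},
\]
which contains both claims.
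\end{proof}

Next we show that \eqref{eq:example} holds in general as an inequality.

\begin{proposition}\label{pr:radius}
For all $n\ge1$, $\;r_{n+1}\le\theta\,\bar r_n\;$ and
$\;F(x_{n+1},x_{n+1})\le\eps+\frac{(\beta\bar r_n)^2}{2\alpha}$.
\end{proposition}

\begin{proof}
For $k\le n<m$, Assumption~\ref{as:continuous} and the mean value theorem give
$\Lip(f_m-f_k)\le\beta\norm{x_m-x_k}\le\beta r_k$. Averaging over $k$, we see
that every $f_m$ with $m>n$ lies in the ball
\[
B_n\coloneqq\{h:\Lip(h-\bar f_n)\le\beta\bar r_n\}.
\]
So does $\bar f_m$, because it is a convex combination of
$\bar f_n,f_{n+1},\dots,f_m$. Now apply Lemma~\ref{lm:perturbation} with
$g=\bar f_n$ and $u=x_{n+1}$. Taking $h=\bar f_m$ gives
$\norm{x_{m+1}-x_{n+1}}\le\theta\bar r_n$ for all $m>n$, which is the first
claim. Taking $h=f_{n+1}$ gives the second, by Assumption~\ref{as:approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
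Every point minimizes $g=0$. So Lemma~\ref{lm:perturbation} with $u=x_n$,
$L=G_2$, and $h=\bar f_m$ or $h=f_n$ gives $r_n\le\frac{G_2}{\alpha}$ and
$F(x_n,x_n)\le\eps+\frac{G_2^2}{2\alpha}$ for all $n$. As
$\norm{x_N-\bar x_N}\le\frac1N\sum_{k<N}r_k$, this proves (b).

Let $\theta\le1$. By Proposition~\ref{pr:radius} and Bernoulli's inequality,
for $n\ge2$,
\begin{equation}\label{eq:telescope}
\bar r_n=\frac{(n-1)\bar r_{n-1}+r_n}{n}
\le\Big(1+\frac{\theta-1}{n}\Big)\bar r_{n-1}
\le\Big(\frac{n+1}{n}\Big)^{\theta-1}\bar r_{n-1}.
\end{equation}
This telescopes to $\bar r_{N-1}\le\frac{G_2}{\alpha}(N/2)^{\theta-1}$ for
$N\ge2$. The three claims of (a) are now read off from
\[
F(x_N,x_N)\le\eps+\frac{(\beta\bar r_{N-1})^2}{2\alpha},\qquad
\norm{x_N-\bar x_N}\le\bar r_{N-1},\qquad
\sup_{m>N}\norm{x_m-x_N}\le\theta\bar r_{N-1}. \qedhere
\]
\end{proof}

For $\theta<1$, the last inequality also bounds the distance to the limit:
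$\norm{x_N-x_\infty}\le\frac{\theta G_2}{\alpha}(N/2)^{\theta-1}$. Summing the
step bounds of the original proof would cost an extra factor
$\frac{1}{1-\theta}$. The inequality $r_{n+1}\le\theta\bar r_n$ cannot be
improved, as the example in Section~\ref{sec:example} attains it for every $n$.

\subsection{Stochastic Problems}

The proof of Theorem~\ref{th:main} is complete. As a by-product, the same
argument tolerates sampling error, which merely enlarges the ball $B_n$. We
state this for a fixed sample path and take the size of the error as given.

\begin{theorem}\label{th:noisy}
Suppose Assumptions~\ref{as:convex}--\ref{as:approx} hold with $\theta\le1$. In
place of \eqref{eq:update}, let $x_{n+1}$ minimize a differentiable,
$\alpha$-strongly convex, $G_2$-Lipschitz estimate $\hat f_n$ of $\bar f_n$.
Suppose $\Lip(\hat f_n-\bar f_n)\le\eta_n$ for all $n$, where $\{\eta_n\}$ is
non-increasing. Then for all $N\ge2$,
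\[
F(x_N,x_N)\le\eps+\frac1{2\alpha}\bigg(\eta_{N-1}+\theta N^{\theta-1}
\Big(2^{1-\theta}G_2+3\sum_{n=1}^{N-2}n^{-\theta}\eta_n\Big)\bigg)^2 .
\]
\end{theorem}

\begin{proof}
As before, $r_1\le G_2/\alpha$, and $f_m,\bar f_m\in B_n$ for $m>n$. Hence
$\Lip(\hat f_m-\hat f_n)\le\beta\bar r_n+2\eta_n$ and
$\Lip(f_{n+1}-\hat f_n)\le\beta\bar r_n+\eta_n$. Lemma~\ref{lm:perturbation}
with $g=\hat f_n$ gives
\[
r_{n+1}\le\theta\bar r_n+\frac{2\eta_n}{\alpha},\qquad
F(x_{n+1},x_{n+1})\le\eps+\frac{(\beta\bar r_n+\eta_n)^2}{2\alpha}.
\]
Let $w_n=\alpha(n+1)^{1-\theta}\bar r_n$, so that $w_1\le2^{1-\theta}G_2$. The
computation in \eqref{eq:telescope} now gives
\[
w_{n+1}\le w_n+\frac{2(n+2)^{1-\theta}}{n+1}\eta_n\le w_n+3n^{-\theta}\eta_n .
\]
Sum over $n\le N-2$ and use $\beta\bar r_{N-1}=\theta N^{\theta-1}w_{N-1}$.
\end{proof}

Only the error of the \emph{aggregated} cost enters this bound. In particular,
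whenever $\eta_n=\tilde O(n^{-1/2})$, the excess over $\eps$ is
$\tilde O(N^{-\min\{1,\,2-2\theta\}})$. This order of $\eta_n$ is the one that
\citet[Appendix~B]{cheng2018convergence} obtain from uniform concentration when
the number of samples per iteration is fixed. In that regime their Theorem~4
retains a term that does not vanish with $N$, because their step bound pays for
the error of each batch separately.

\section{CONCLUSION}

We have reproved the last-policy guarantee for value aggregation by following
the tail radius of the policy sequence. This radius obeys, as an inequality,
the recursion of the one-dimensional example that shows the rate to be tight.
The performance bound, the bound on the distance to the mean policy, and the
convergence of the sequence all follow from this comparison.

\appendix
\section{The First Two Iterates}\label{sec:boundary}

Here we check that Theorem~\ref{th:main}(b) is optimal for $N=1$, and for $N=2$
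when $\theta>1$. Let
\[
\XX=[0,1],\qquad
F(y,x)=\tfrac12\big(x-\max\{0,\,1-\theta y\}\big)^2,\qquad x_1=0 .
\]
Assumptions~\ref{as:convex}--\ref{as:approx} hold with $\alpha=G_2=1$,
$\beta=\theta$, and $\eps=0$. Other values of $\alpha$ and $G_2$ are obtained by
rescaling. We have $F(x_1,x_1)=\frac12$ and $x_2=1$. If $\theta>1$, then also
$F(x_2,x_2)=\frac12$ and $|x_2-\bar x_2|=\frac12$. Thus both bounds in (b) are
attained, and in these cases a bound of \citet[Theorem~2]{cheng2018convergence}
is valid exactly when it follows from (b).

This is not always so. At $N=1$, their performance bound equals
$\frac12(\theta e^{1-\theta})^2$, which is less than $\frac12$ for every
$\theta\ne1$. At $N=2$ and $\theta=10$, their two bounds equal about $0.20$ and
$0.06$, while both true values are $\frac12$. These exceptions affect neither
the rate nor the convergence claim.

\end{document}
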